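# Competing with the Best Full-Matrix Proximal Function in Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—Full-matrix adaptive subgradient methods aim at the regret bound of the best quadratic proximal function chosen in hindsight. Their sketched variants aim to do so with memory linear in the dimension $d$. On a general convex domain, the best linear-memory guarantee we know of loses a factor $O(\sqrt d)$. We break this barrier on every convex body, with no low-rank assumption. For a known horizon and gradients of dual norm at most one, we give a deterministic algorithm that carries $\widetilde O(d)$ bits between rounds. Its regret is $O(d^{1/3})$ times the larger of one and the best full-matrix bound. More generally, $\widetilde O(d+d^3/\rho^6)$ bits give a factor $O(\rho)$ for every $\rho\ge d^{1/4}$, and $\widetilde O(d)$ bits give a factor $O(d^{3/8})$ against all strongly convex proximal functions. We also show that compressing an increasing preconditioner cannot achieve this. On the $\ell_1$ ball, deterministic mirror descent or dual averaging with increasing $S$-bit preconditioners loses a factor $\Omega(d/\sqrt S)$ for $d\le S\le d^{3/2}$. Given a bound on the benchmark, frequent directions matches this factor up to a logarithm. Our main algorithm is economical in memory only, and its running time is exponential.

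**Index Terms**—Online learning, adaptive subgradient methods, frequent directions, memory complexity

## 1 Introduction

Adaptive subgradient methods (ADAGRAD) [1], [2] learn a proximal function from the observed gradients. Their goal is to perform nearly as well as the proximal function that would have been chosen with hindsight. The full-matrix version, ADA-FULL, stores $d^2$ numbers, and Duchi *et al.* [1] asked whether full matrices can be used efficiently. Wan and Zhang [3] replaced the outer product matrix $G_T$ of the gradients by a frequent directions (FD) sketch [4] of size $\tau$. Their method is deterministic and stores $O(\tau d)$ numbers. Its regret bound is close to that of ADA-FULL when $G_T$ is approximately low-rank, and later work reduced the error terms [5], [6], [7].

These results compare a sketched method with the bound $O(\operatorname{tr}(G_T^{1/2}))$ of ADA-FULL. However, that bound is never smaller than the bound $O(\sqrt{\operatorname{tr}(G_T)})$ obtained from a scalar step size [8]. To learn how much of the benefit of a full matrix survives a memory constraint, we return to the original goal. We compare the regret with $Q_T$, the bound of the best fixed quadratic proximal function on the given domain. A scalar step size in well-chosen coordinates already has regret $O(\sqrt d)\,Q_T$. This leads to the following question.

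*Can a deterministic learner with nearly linear memory improve on the factor $\sqrt d$, on every domain and for every gradient sequence?*

We show that it can, and that sketching an increasing preconditioner is not enough.

- On every convex body, $\widetilde O(d)$ bits suffice for a factor $O(d^{1/3})$ (Theorem 1). They also suffice for a factor $O(d^{3/8})$ against all strongly convex proximal functions (Theorem 2).
- Deterministic mirror descent and dual averaging with increasing preconditioners need $\Omega(d^{4/3})$ bits for the factor $d^{1/3}$, however the preconditioners are compressed (Theorem 4). For budgets between $d$ and $d^{3/2}$ bits, FD is optimal in this class up to a logarithm (Theorem 3).

Table 1 summarizes the tradeoffs. Two observations drive the main algorithm. First, low rank need not be assumed: in suitable coordinates, a small value of $Q_T$ forces $G_T$ to be approximately low-rank. Second, the rows of the sketch need not be stored as $d$ numbers. If an entropic proximal function locates the comparator coarsely, then each gradient can be replaced by an element of a fixed dictionary. For the factor $d^{1/3}$, the sketch has about $d^{1/3}$ rows of about $d^{2/3}$ bits each.

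**TABLE 1.** Bits for a factor $O(\rho)$, up to logarithms, for $\rho\le\sqrt d$. The first two rows require $\rho\ge d^{1/4}$, and the third requires $\rho\ge C(d\ln d)^{1/3}$.

| Learner | Benchmark | Bits | Factor with $\widetilde O(d)$ bits |
|---|---|---|---|
| Increasing preconditioners (tight) | Quadratic | $d^2/\rho^2$ | $d^{1/2}$ |
| Algorithm 1 | Quadratic | $d+d^3/\rho^6$ | $d^{1/3}$ |
| Algorithm 1 | Strongly convex | $d+d^4/\rho^8$ | $d^{3/8}$ |

Theorems 1 and 2 assume a known horizon and a known bound on the gradients. They charge only for information carried between rounds. Algorithm 1 searches exponentially large sets determined by the domain, so it is not a practical optimizer. We do not prove that its exponents are optimal among all algorithms.

## 2 Related Work

In this section, we introduce the benchmarks and review related work on adaptive methods, sketching and memory.

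### 2.1 Adaptive Proximal Functions

Let $\mathcal K\subset\mathbb R^d$, $d\ge2$, be compact and convex with nonempty interior. After a translation, $\mathbf 0\in\mathcal K$. In round $t$, the learner plays $\boldsymbol\beta_t\in\mathcal K$ and receives a subgradient $\mathbf g_t$ of a convex loss $f_t$ at $\boldsymbol\beta_t$. The regret satisfies

$$R(T)=\max_{\mathbf u\in\mathcal K}\sum_{t=1}^T\big(f_t(\boldsymbol\beta_t)-f_t(\mathbf u)\big)\le\max_{\mathbf u\in\mathcal K}\sum_{t=1}^T\langle\mathbf g_t,\boldsymbol\beta_t-\mathbf u\rangle .$$

We call the right side the *linearized regret*. Write

$$G_t=\sum_{s\le t}\mathbf g_s\mathbf g_s^\top,\qquad \mathcal B=\mathcal K-\mathcal K,\qquad \ell(\mathbf g)=\max_{\mathbf v\in\mathcal B}\langle\mathbf g,\mathbf v\rangle .$$

Thus $\ell$ is dual to the norm $\|\cdot\|_{\mathcal B}$ whose unit ball is $\mathcal B$. For any symmetric $H$, write $\|\mathbf v\|_H^2=\mathbf v^\top H\mathbf v$.

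With the step size absorbed into $H_t\succ0$, the dual averaging and mirror descent updates are

$$\boldsymbol\beta_{t+1}=\arg\min_{\boldsymbol\beta\in\mathcal K}\Big\{\Big\langle\sum_{s\le t}\mathbf g_s,\boldsymbol\beta\Big\rangle+\tfrac12\|\boldsymbol\beta\|_{H_t}^2\Big\},\qquad\boldsymbol\beta_1=\mathbf 0,\tag{1}$$

$$\boldsymbol\beta_{t+1}=\arg\min_{\boldsymbol\beta\in\mathcal K}\Big\{\langle\mathbf g_t,\boldsymbol\beta\rangle+\tfrac12\|\boldsymbol\beta-\boldsymbol\beta_t\|_{H_t}^2\Big\}.\tag{2}$$

Let $D_H=\max_{\mathbf v\in\mathcal B}\|\mathbf v\|_H$. The standard regret bound for a fixed matrix, optimized in hindsight, is

$$Q_T=\inf_{H\succ0}\tfrac12\big(D_H^2+\operatorname{tr}(H^{-1}G_T)\big)=\inf_{H\succ0}D_H\sqrt{\operatorname{tr}(H^{-1}G_T)}.\tag{3}$$

Up to a factor $\sqrt2$, this is the benchmark of McMahan and Streeter [2]. They obtained constant competitive ratios on special domains such as ellipsoids. On other domains, their guarantees depend on how well the domain is approximated by a special one.

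We also use a stronger benchmark. Suppose $\psi$ is continuous and 1-strongly convex on $\mathcal K$ for some norm $\|\cdot\|$. Dual averaging with $\psi$ has regret at most the expression in braces below [9]. Taking the infimum over all such pairs gives

$$M_T=\inf_{\psi,\|\cdot\|}\Big\{\max_{\mathcal K}\psi-\min_{\mathcal K}\psi+\tfrac12\sum_{t=1}^T\|\mathbf g_t\|_*^2\Big\}.\tag{4}$$

Two earlier approaches adapt to correlated gradients while storing $O(d)$ numbers. The method of Cutkosky and Sarlos [10] improves on diagonal preconditioning for favorable sequences. The randomized ZigZag method [11] competes with the empirical Rademacher complexity, with a loss governed by the unconditional martingale difference constant of the norm. Neither analysis gives a factor $o(\sqrt d)$ on every domain.

### 2.2 Matrix Sketching and Memory

For $Y\succeq0$, let $\operatorname{tail}_k(Y)$ be the sum of all but its $k$ largest eigenvalues. FD [4] maintains a matrix $P_t\succeq0$ of rank less than $\tau$, starting from $P_0=0$, by

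$$P_t=P_{t-1}+\mathbf g_t\mathbf g_t^\top-\sigma_t\Pi_t.\tag{5}$$

Here $\sigma_t$ is the $\tau$th eigenvalue of $P_{t-1}+\mathbf g_t\mathbf g_t^\top$, and $\Pi_t$ projects onto its top $\tau$ eigenvectors. With $\Delta_t=\sum_{s\le t}\sigma_s$, FD guarantees

$$\Delta_t\le\operatorname{tail}_k(G_t)/(\tau-k)\qquad(0\le k<\tau).\tag{6}$$

Luo *et al.* [12] used FD in the online Newton step. Adding $\Delta_tI$ back to the sketch restores monotonicity, as in [5], [6], [7]. Random projections have also been used to approximate ADA-FULL [13].

An FD row is a combination of many inputs, so it need not have a short description even when every input does. Our main algorithm therefore uses the row-sampling sketch of Cohen *et al.* [14], maintained by the standard merge-and-reduce scheme [15]. Compact encodings of sampled rows are studied in [16] for other streaming problems.

We use the memory model of Woodworth and Srebro [17], in which lower bounds are known for convex optimization and feasibility [18], [19]. A deterministic learner *uses $S$ bits* if its state between rounds lies in $\{0,1\}^S$. The decision is a function of the state. The next state is a function of the state and the new gradient. Both functions may depend on $\mathcal K$ and $T$, and the cost of evaluating them is not restricted.

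## 3 Adaptive Learning with Limited Memory

In this section, we first present our algorithm and its guarantees. We then determine what increasing preconditioners can achieve. The letters $c,C$ denote positive absolute constants whose values may change. The notation $\widetilde O$ hides factors polylogarithmic in $d$, $T$ and $\rho$.

### 3.1 Adaptive Learning via Quantized Directions

Throughout this subsection, $T\ge2$ is known and $\ell(\mathbf g_t)\le1$. Define

$$L_T=\Big(\sum_{t\le T}\ell(\mathbf g_t)^2\Big)^{1/2},\qquad \gamma_T=\mathbb E\,\ell(G_T^{1/2}\mathbf z),\quad\mathbf z\sim\mathcal N(0,I).$$

A change of coordinates maps points by an invertible matrix $U$ and gradients by $U^{-\top}$. It preserves the regret, $Q_T$, $M_T$, $L_T$ and $\gamma_T$.

Fix $\rho\ge1$. Lemma 2 provides coordinates and finite sets $\mathcal X\subset\mathcal K$ and $\mathcal A\subset\{\mathbf g:\ell(\mathbf g)\le1\}$, depending only on $\mathcal K$ and $\rho$, with three properties.

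- **(P1)** Every point of $\mathcal K$ is within Euclidean distance $\sqrt2$ of $\mathcal X$, and $\ln|\mathcal X|\le\rho^2$.
- **(P2)** Every $\mathbf g$ with $\ell(\mathbf g)\le1$ is within Euclidean distance $\rho$ of $\mathcal A$, and $\ln|\mathcal A|\le C(d\ln d)^2/\rho^4$.
- **(P3)** Every gradient sequence satisfies $\operatorname{tr}(G_T^{1/2})\le\min\{\sqrt d\,Q_T,\ C_0(d\ln d)\gamma_T/\rho\}$, where $C_0$ is an absolute constant.

We work in these coordinates. The algorithm has a second parameter $0<n\le\rho^4$, which serves as a bound on $(\operatorname{tr}G_T^{1/2})^2$. Set

$$\tau=\min\{d,\lceil n/\rho^2\rceil\},\qquad\mu=\rho^4/n\ge1,\qquad h=\lceil\log_2T\rceil,\qquad\delta=\frac1{4h}.$$

**The sketch.** A list of pairs $(\mathbf a,\omega)\in\mathcal A\times\mathbb R_+$ represents the matrix $\sum\omega\,\mathbf a\mathbf a^\top$. Each new pair forms a list of level zero. Whenever two lists have the same level, we take their union and reduce it by Lemma 3, with parameters $\tau$ and $\delta$. The result is a list of the next level with at most $m=O(\tau\ln(2\tau)/\delta^2)$ pairs. To make this deterministic, we take the first valid reduction in a fixed order. Let $P_t$ be the sum of the matrices represented by all lists after round $t$.

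**The decision.** We write each decision as a mixture of points of $\mathcal X$ plus a short correction. For a distribution $p$ on $\mathcal X$, let $\mathbf x(p)$ be its mean and $\mathrm{KL}(p)$ its relative entropy to the uniform distribution. Define the compact convex set

$$\mathcal D=\{(p,\mathbf v):\ \mathbf v\in\mathcal B,\ \|\mathbf v\|_2\le\sqrt2,\ \mathbf x(p)+\mathbf v\in\mathcal K\}$$

and the objective

$$F_t(p,\mathbf v)=\frac1\rho\mathrm{KL}(p)+\langle\boldsymbol\theta_t,\mathbf x(p)\rangle+\tfrac12\|\mathbf v\|_{H_t}^2+\langle\mathbf y_t,\mathbf v\rangle .$$

Algorithm 1 gives the procedure. The operation "round" changes a vector by at most $1/T$ in the norm $\ell$ and is specified below.

**Algorithm 1.** Adaptive Learning via Quantized Directions

1. **Input:** $\rho,n,T$. Set $H_0=\rho I$ and $\boldsymbol\theta_0=\mathbf y_0=\mathbf 0$.
2. **for** $t=1,\dots,T$ **do**
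3. &emsp;Compute $(p_t,\mathbf v_t)=\arg\min_{\mathcal D}F_{t-1}$ and play $\boldsymbol\beta_t=\mathbf x(p_t)+\mathbf v_t$.
4. &emsp;Receive $\mathbf g_t$ and set $\ell_t=\sqrt{\lceil T\ell(\mathbf g_t)^2\rceil/T}$.
5. &emsp;Let $\mathbf a_t\in\mathcal A$ be nearest to $\mathbf g_t/\ell_t$, where $\mathbf 0/0=\mathbf 0$.
6. &emsp;Insert $(\mathbf a_t,\ell_t^2)$ into the sketch and set $H_t=\rho(I+P_t/\mu)$.
7. &emsp;$\boldsymbol\theta_t=\mathrm{round}(\boldsymbol\theta_{t-1}+\mathbf g_t)$.
8. &emsp;$\mathbf y_t=\mathrm{round}\big(\mathbf y_{t-1}+\mathbf g_t-(H_t-H_{t-1})\mathbf v_t\big)$.
9. **end for**

The size of the benchmark is unknown, so we use restarts. Start with $q=1$ and run Algorithm 1 on the gradients $\mathbf g_t/q$. Track the linearized regret of the current run, for these scaled gradients, to within an additive error of 2. When the tracked value exceeds $73\rho$, double $q$ and start a new run.

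#### 3.1.1 Space Complexity

The state consists of the lists, the vectors $\boldsymbol\theta_t$ and $\mathbf y_t$, and a few scalars. The pair $(p_t,\mathbf v_t)$ and the matrix $H_t$ are recomputed from the state when needed.

There are at most $(h+1)m=\widetilde O(\tau)$ pairs. Each element of $\mathcal A$ is stored by its index. By Lemma 3, each weight is an initial weight $\ell_t^2$ times an integer power of $1+\delta/8$, and this power lies between $m^{-h}$ and $(12m)^h$. A weight therefore takes $\widetilde O(1)$ bits.

For the two vectors we use an Auerbach basis of the norm $\ell$, in which all basis vectors and coordinate functionals have norm one. Rounding each coordinate to a multiple of $1/(dT)$ gives the required accuracy. For $\mathbf v\in\mathcal B$, the value $\ell(P_t\mathbf v)$ is at most the total weight of the lists. Hence every coordinate takes $\widetilde O(1)$ bits.

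To track the linearized regret, we store the cumulative linear loss with rounding error at most $1/T$ per round, and we use $\boldsymbol\theta_t$ in place of the gradient sum. Each contributes an error of at most 1. By (P2), the total memory on any gradient sequence is

$$\widetilde O\big(d+\tau d^2/\rho^4\big)\ \text{bits}.\tag{7}$$

#### 3.1.2 Theoretical Guarantees

Our main result is the following theorem.

**Theorem 1.** *Let $\mathcal K\subset\mathbb R^d$ be any convex body, let $T\ge2$, and let $\rho\ge d^{1/4}$. Algorithm 1 with $n=d$ and restarts is deterministic and uses $\widetilde O(d+d^3/\rho^6)$ bits. For every sequence with $\ell(\mathbf g_t)\le1$, it ensures*

$$R(T)\le304\,\rho\max\{Q_T,1\}.$$

*In particular, $\widetilde O(d)$ bits suffice for $R(T)=O(d^{1/3})\max\{Q_T,1\}$.*

A longer sketch competes with non-quadratic proximal functions as well.

**Theorem 2.** *In the same setting, let $\rho\ge\max\{1,(C_0d\ln d)^{1/3}\}$. Algorithm 1 with $n=(C_0d\ln d/\rho)^2$ and restarts uses $\widetilde O(d+d^4/\rho^8)$ bits and ensures*

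$$R(T)\le608\,\rho\max\{M_T,1\}.$$

*In particular, $\widetilde O(d)$ bits suffice for $R(T)=O(d^{3/8})\max\{M_T,1\}$.*

Both bounds hold for every sequence, so the adversary may inspect the state of the learner. The horizon enters only through logarithmic factors in the memory.

### 3.2 The Exact Tradeoff for Increasing Preconditioners

A *preconditioned method* is a deterministic learner that uses either (1) throughout or (2) throughout, with $0\prec H_1\preceq H_2\preceq\cdots$. Each $H_t$ may be an arbitrary function of $\mathbf g_1,\dots,\mathbf g_t$.

Such a method has *description length $S$* if there is a family $\mathcal F$ of at most $2^S$ positive semidefinite matrices, each of trace at most 2, with the following property. Every matrix $H_t$ that the method can produce satisfies

$$H_t/\operatorname{tr}(H_t)\preceq F\quad\text{for some }F\in\mathcal F.$$

If $H_t$ is determined by $S$ stored bits and the round number, the description length is at most $S+\log_2T$. The definition also covers methods that use exact arithmetic. For example, diagonal ADAGRAD has description length $\widetilde O(d)$. The compensated FD variants of ADA-FULL in [5], [6] have description length $\widetilde O(\tau d)$.

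For the upper bound, use coordinates in which the minimum-volume ellipsoid containing $\mathcal B$ is the unit ball. Run (2) with the FD sketch (5) and

$$H_t=\sqrt{d/\tau}\,\Big(I+\frac{\tau^2}d(P_t+\Delta_tI)\Big).\tag{8}$$

**Theorem 3.** *For every convex body and every integer $1\le\tau\le\sqrt d$, the choice (8) gives a preconditioned method of description length $O(1+(\tau-1)d\ln d)$. Whenever $Q_T\le1$, it ensures $R(T)\le2\sqrt{d/\tau}$.*

Any other known bound on $Q_T$ can be used by rescaling the gradients. The next theorem shows that no compression scheme does substantially better. It concerns the actual regret of the method.

**Theorem 4.** *Let $d$ be sufficiently large, $d\le S\le cd^2$ and $T=d^6$. Let $\mathcal K$ be the unit $\ell_1$ ball. For every preconditioned method of description length $S$, there are linear losses with $\ell(\mathbf g_t)\le1$ and $Q_T\le1$ such that*

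$$R(T)\ge c\,d/\sqrt S .$$

For $d\le S\le d^{3/2}$, Theorems 3 and 4 match up to a factor $O(\sqrt{\ln d})$.

### 3.3 Discussions

First, a preconditioned method needs about $d^2/\rho^2$ bits for the factor $\rho$. Theorem 1 is polynomially better whenever $\rho=d^a$ with $1/4<a<1/2$. On the $\ell_1$ ball itself, the familiar entropic proximal function already avoids Theorem 4. The content of Theorem 1 is that the barrier can be passed on every domain.

Second, Theorem 4 requires increasing matrices. It does not cover the uncompensated sketches of [3], whose matrices may decrease.

Third, several components are borrowed. The matrix (8) is a retuned sketched Newton matrix [12] with the compensation used in [5]. Step 8 of Algorithm 1 is the proximal centering of [2]. Splitting a comparator into a net point and a residual is familiar from online chaining [20], and adding the decisions of two learners appears in [21]. What we add is a choice of coordinates in which (P1)–(P3) hold together. These properties control the cost of the coarse learner, the bits per row and the number of rows, respectively.

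## 4 Theoretical Analysis

In this section, we state the supporting results and then prove the four theorems.

### 4.1 Supporting Results

We use four classical facts, which can be found in [22], [23]. Here $\mathbf z\sim\mathcal N(0,I)$ and $\mathcal B$ is a symmetric convex body with support function $\ell$.

- **(F1)** (John) Let $\{\mathbf v:\mathbf v^\top\Lambda\mathbf v\le1\}$ be the minimum-volume ellipsoid containing $\mathcal B$. Then $\Lambda^{-1}=\sum_ic_i\mathbf v_i\mathbf v_i^\top$ for some $\mathbf v_i\in\mathcal B$ and $c_i\ge0$ with $\sum_ic_i=d$.
- **(F2)** (Figiel, Tomczak-Jaegermann and Pisier) There are coordinates in which $\mathbb E\,\ell(\mathbf z)=\sqrt d$ and $\mathbb E\|\mathbf z\|_{\mathcal B}\le C\sqrt d\ln d$.
- **(F3)** (Sudakov) A bounded set $\mathcal S$ contains a Euclidean $\epsilon$-net whose log-cardinality is at most $C\epsilon^{-2}\big(\mathbb E\sup_{\mathbf s\in\mathcal S}\langle\mathbf s,\mathbf z\rangle\big)^2$.
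- **(F4)** (Kahane) Every seminorm satisfies $(\mathbb E\|\mathbf z\|^2)^{1/2}\le C\,\mathbb E\|\mathbf z\|$.

We also use the log-determinant inequality [24], followed by $\ln(1+x)\le\sqrt x$. For any sequence of vectors and any $\mu>0$,

$$\sum_{t\le T}\mathbf g_t^\top(\mu I+G_t)^{-1}\mathbf g_t\le\ln\det(I+G_T/\mu)\le\operatorname{tr}(G_T^{1/2})/\sqrt\mu.\tag{9}$$

**Lemma 1.** *We have $L_T\le Q_T$ and $\max\{L_T,\gamma_T\}\le2M_T$. In coordinates where $\Lambda=I$, we also have $\operatorname{tr}(G_T^{1/2})\le\sqrt d\,Q_T$.*

**Proof.** The first claim follows from $\ell(\mathbf g)\le D_H\|\mathbf g\|_{H^{-1}}$.

Fix $\psi$ and a norm as in (4). Let $\Omega=\max_{\mathcal K}\psi-\min_{\mathcal K}\psi$ and $V=\sum_t\|\mathbf g_t\|_*^2$. Strong convexity at midpoints gives $\|\mathbf v\|^2\le8\Omega$ for $\mathbf v\in\mathcal B$. Thus $L_T^2\le8\Omega V\le4(\Omega+V/2)^2$.

Next, run dual averaging with $\psi$ on the gradients $z_t\mathbf g_t$, where the $z_t$ are independent standard Gaussians. The expected loss of the learner is zero. By symmetry, its expected regret is $\frac12\mathbb E\,\ell(\sum_tz_t\mathbf g_t)=\gamma_T/2$. Hence $\gamma_T/2\le\Omega+V/2$.

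Finally, if $\Lambda=I$, then (F1) gives $\operatorname{tr}(H)\le dD_H^2$. By the Cauchy–Schwarz inequality,

$$(\operatorname{tr}G_T^{1/2})^2\le\operatorname{tr}(H)\operatorname{tr}(H^{-1}G_T)\le dD_H^2\operatorname{tr}(H^{-1}G_T).$$

Taking the infimum over $H$ completes the proof. □

**Lemma 2.** *For every $\rho\ge1$, there are coordinates and sets $\mathcal X,\mathcal A$ satisfying (P1)–(P3).*

**Proof.** Start in the coordinates of (F2). Since $\mathcal K\subset\mathcal B$, fact (F3) gives an $r$-net $\mathcal X\subset\mathcal K$ with $r=C\sqrt d/\rho$ and $\ln|\mathcal X|\le\rho^2$.

The support function of $\{\ell\le1\}$ is $\|\cdot\|_{\mathcal B}$. So (F3) also gives a $(\rho/r)$-net $\mathcal A$ of this set with

$$\ln|\mathcal A|\le C(r/\rho)^2d\ln^2d\le C(d\ln d)^2/\rho^4.$$

Let $\Lambda$ be as in (F1), and put $A=\Lambda+I/r^2$. Change coordinates by mapping points by $A^{1/2}$ and gradients by $A^{-1/2}$. The new Euclidean norm is $\|\cdot\|_A$ for points and $\|\cdot\|_{A^{-1}}$ for gradients.

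If $\mathbf u\in\mathcal K$ and $\mathbf x\in\mathcal X$ is its net point, then $\mathbf u-\mathbf x\in\mathcal B$. Therefore $\|\mathbf u-\mathbf x\|_A^2\le1+1$, which is (P1). The inequality $A^{-1}\preceq r^2I$ gives (P2).

In terms of the old coordinates, the left side of (P3) is $\operatorname{tr}\big((G_T^{1/2}A^{-1}G_T^{1/2})^{1/2}\big)$. This expression is decreasing in $A$. Since $A\succeq\Lambda$, Lemma 1 bounds it by $\sqrt d\,Q_T$. Since $A\succeq I/r^2$, it is also at most

$$r\operatorname{tr}(G_T^{1/2})=r\,\mathbb E\langle\mathbf z,G_T^{1/2}\mathbf z\rangle\le r\,\mathbb E\big[\|\mathbf z\|_{\mathcal B}\,\ell(G_T^{1/2}\mathbf z)\big]\le Cr\sqrt d\,(\ln d)\,\gamma_T.$$

The last step uses the Cauchy–Schwarz inequality, (F4) and (F2). This proves (P3). □

**Lemma 3 (Derived from Cohen *et al.* [14]).** *Let $1\le\tau\le d$ and $0<\delta\le1/4$. There is $m=O(\tau\ln(2\tau)/\delta^2)$ with the following property. Let $Y=\sum_{i\le k}\mathbf s_i\mathbf s_i^\top$ with $k\le2m$, and let $\lambda=\operatorname{tail}_\tau(Y)/\tau$. Then some $Y'=\sum_ic_i\mathbf s_i\mathbf s_i^\top$ with at most $m$ nonzero multipliers satisfies*

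$$Y\preceq(1+\delta)Y'+\delta\lambda I,\qquad Y'\preceq(1+\delta)Y+\delta\lambda I,\tag{10}$$

$$\operatorname{tr}(\Pi Y')\le(1+\delta)\operatorname{tr}(\Pi Y)\tag{11}$$

*for every orthogonal projection $\Pi$ of rank $d-\tau$. Each nonzero $c_i$ is an integer power of $1+\delta/8$ and lies in $[1/m,12m]$.*

**Proof.** The ridge leverage scores $\mathbf s_i^\top(Y+\lambda I)^\dagger\mathbf s_i$ sum to at most $2\tau$ [14]. The spectral approximation and projection-cost preservation theorems of [14] state the following. Take overestimates of these scores with sum $W$, and let $\pi_i$ be the proportional probabilities. Draw $m'=\lceil CW\ln(2\tau)/\epsilon^2\rceil$ independent indices from $\pi$, and give each draw of $i$ the weight $1/(m'\pi_i)$. With probability at least $1/2$, the resulting matrix $Y''$ satisfies

$$(1-\epsilon)Y''-\epsilon\lambda I\preceq Y\preceq(1+\epsilon)Y''+\epsilon\lambda I,$$

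and $\operatorname{tr}(\Pi Y'')\le(1+\epsilon)\operatorname{tr}(\Pi Y)$ for every such $\Pi$.

Apply this with $\epsilon=\delta/8$, after adding $\tau/k$ to each score. Then $W\le3\tau$ and $\pi_i\ge1/(3k)$. So the nonzero multipliers lie in $[1/m,6m]$. Round them up to powers of $1+\epsilon$. The result satisfies $Y''\preceq Y'\preceq(1+\epsilon)Y''$, which gives (10) and (11). □

### 4.2 Proof of Theorems 1 and 2

We first analyze the initial $T'\le T$ rounds of a single run, assuming that its gradients satisfy

$$L_{T'}\le1,\qquad(\operatorname{tr}G_{T'}^{1/2})^2\le n.\tag{12}$$

We will show that the linearized regret of these rounds is at most $71\rho$. Until the last step, all sums run over $t\le T'$.

**Quantization.** Let $\hat{\mathbf g}_t=\ell_t\mathbf a_t$ and $\mathbf e_t=\mathbf g_t-\hat{\mathbf g}_t$. Put $\hat G_t=\sum_{s\le t}\hat{\mathbf g}_s\hat{\mathbf g}_s^\top$ and $E=\sum_t\mathbf e_t\mathbf e_t^\top$. Step 4 of Algorithm 1 and (P2) give

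$$\sum_t\ell_t^2\le2,\qquad\ell(\hat{\mathbf g}_t)\le\ell_t,\qquad\operatorname{tr}(E)\le2\rho^2,\qquad\hat G_{T'}\preceq2G_{T'}+2E.\tag{13}$$

We claim that

$$\operatorname{tail}_\tau(\hat G_{T'})/\tau\le6\mu.\tag{14}$$

This is trivial if $\tau=d$. Otherwise $\tau\ge n/\rho^2$. By (12), each eigenvalue of $G_{T'}^{1/2}$ after the first $\tau$ is at most $\sqrt n/\tau$, and these eigenvalues sum to at most $\sqrt n$. Hence $\operatorname{tail}_\tau(G_{T'})\le n/\tau\le\rho^2$. Then (13) gives $\operatorname{tail}_\tau(\hat G_{T'})\le6\rho^2$, and (14) follows.

**Accuracy of the sketch.** Each list $\nu$ of level $j$ summarizes a block of $2^j$ rounds. Let $P_\nu$ be its matrix, and let $\hat G_\nu$ be the sum of $\hat{\mathbf g}_t\hat{\mathbf g}_t^\top$ over its block. For $j\ge1$, let $Y_\nu$ be the sum of the matrices of the two lists from which it was formed.

Let $\Pi$ project onto the bottom $d-\tau$ eigenvectors of $\hat G_{T'}$, and put $\zeta_\nu=\operatorname{tr}(\Pi\hat G_\nu)/\tau$. These numbers add when blocks are merged. By (14), they sum to at most $6\mu$ over any disjoint blocks.

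Induction using (11) gives $\operatorname{tr}(\Pi P_\nu)\le(1+\delta)^j\tau\zeta_\nu$. Consequently,

$$\operatorname{tail}_\tau(Y_\nu)/\tau\le\operatorname{tr}(\Pi Y_\nu)/\tau\le(1+\delta)^{j-1}\zeta_\nu.$$

A second induction, using (10), now gives

$$P_\nu\preceq(1+\delta)^j(\hat G_\nu+j\delta\zeta_\nu I),\qquad\hat G_\nu\preceq(1+\delta)^jP_\nu+j\delta(1+\delta)^{2j}\zeta_\nu I.$$

We have $j\delta\le1/4$ and $(1+\delta)^{2j}<2$. Summing the second inequality over the lists present after round $t$ yields

$$\hat G_t\preceq2P_t+6\mu I.\tag{15}$$

The first inequality gives $Y_\nu\preceq2\hat G_\nu+\zeta_\nu I$. Applying (10) once more, we obtain

$$P_\nu-Y_\nu\preceq\delta(2\hat G_\nu+3\zeta_\nu I).\tag{16}$$

**Regret decomposition.** Fix $\mathbf u\in\mathcal K$. By (P1), we can write $\mathbf u=\mathbf x(p^*)+\mathbf v^*$, where $p^*$ is a point mass and $(p^*,\mathbf v^*)\in\mathcal D$. Let

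$$\Gamma_t=F_t(p^*,\mathbf v^*)-\min_{\mathcal D}F_t\ge0.$$

Since $F_0\ge0$ and $\mathrm{KL}(p^*)\le\rho^2$, we have $\Gamma_0\le2\rho$. Define

$$\widetilde F_t(p,\mathbf v)=F_{t-1}(p,\mathbf v)+\tfrac12\|\mathbf v-\mathbf v_t\|_{H_t-H_{t-1}}^2.$$

The matrix $H_t-H_{t-1}$ may be indefinite, but the quadratic part of $\widetilde F_t$ has Hessian $H_t\succ0$. By Pinsker's inequality, $\widetilde F_t$ is therefore 1-strongly convex for the norm $(\|p\|_1^2/\rho+\|\mathbf v\|_{H_t}^2)^{1/2}$. It has the same directional derivatives as $F_{t-1}$ at $(p_t,\mathbf v_t)$, so it is minimized there. Hence, on $\mathcal D$,

$$\widetilde F_t(p,\mathbf v)-\widetilde F_t(p_t,\mathbf v_t)\ge\frac1{2\rho}\|p-p_t\|_1^2+\tfrac12\|\mathbf v-\mathbf v_t\|_{H_t}^2.$$

Before rounding, $F_t$ equals $\widetilde F_t+\langle\mathbf g_t,\mathbf x(p)+\mathbf v\rangle$ plus a constant. Rounding changes $F_t$ by at most $2/T$ on $\mathcal D$. Moreover, $|\langle\mathbf g_t,\mathbf x(p)-\mathbf x(p_t)\rangle|\le\frac12\ell(\mathbf g_t)\|p-p_t\|_1$. Completing the two squares gives

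$$\Gamma_t\le\Gamma_{t-1}+\langle\mathbf g_t,\mathbf u-\boldsymbol\beta_t\rangle+\tfrac12\|\mathbf v^*-\mathbf v_t\|_{H_t-H_{t-1}}^2+\frac\rho8\ell(\mathbf g_t)^2+\tfrac12\|\mathbf g_t\|_{H_t^{-1}}^2+\frac4T.$$

Summing over $t$, we get

$$\sum_t\langle\mathbf g_t,\boldsymbol\beta_t-\mathbf u\rangle\le2\rho+\frac\rho8+4+\tfrac12\sum_t\|\mathbf v^*-\mathbf v_t\|_{H_t-H_{t-1}}^2+\tfrac12\sum_t\|\mathbf g_t\|_{H_t^{-1}}^2.\tag{17}$$

**The first sum.** Put $\mathbf w_t=\mathbf v^*-\mathbf v_t$. Then $\|\mathbf w_t\|_2^2\le8$, and $\langle\hat{\mathbf g}_s,\mathbf w_t\rangle^2\le4\ell_s^2$ for every $s$.

The difference $P_t-P_{t-1}$ consists of $\hat{\mathbf g}_t\hat{\mathbf g}_t^\top$ and one term $P_\nu-Y_\nu$ for each merge in round $t$. The rank-one terms contribute at most 8 to $\sum_t\|\mathbf w_t\|_{P_t-P_{t-1}}^2$. Blocks of the same level are disjoint. So by (16), all merges of one level contribute at most $\delta(16+144\mu)$. There are at most $h$ such levels, and $\mu\ge1$. Therefore

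$$\sum_t\|\mathbf w_t\|_{H_t-H_{t-1}}^2\le\frac\rho\mu(8+4+36\mu)\le48\rho.\tag{18}$$

**The second sum.** By (15), we have $\mu I+\hat G_t\preceq7(\mu I+P_t)$. Using (9), (12), (13) and the concavity of $\ln\det$,

$$\begin{aligned}\sum_t\|\hat{\mathbf g}_t\|_{H_t^{-1}}^2&\le\frac{7\mu}\rho\ln\det(I+\hat G_{T'}/\mu)\\&\le\frac{7\mu}\rho\Big(\ln\det(I+2G_{T'}/\mu)+\frac{2\operatorname{tr}(E)}\mu\Big)\\&\le\frac7\rho\big(\sqrt{2\mu n}+4\rho^2\big)\le38\rho.\end{aligned}$$

Since $H_t\succeq\rho I$, we also have $\sum_t\|\mathbf e_t\|_{H_t^{-1}}^2\le2\rho$. Thus

$$\sum_t\|\mathbf g_t\|_{H_t^{-1}}^2\le80\rho.\tag{19}$$

Substituting (18) and (19) into (17) bounds the linearized regret by $71\rho$, as claimed.

**Restarts.** Let $b=Q_T$ for Theorem 1 and $b=2M_T$ for Theorem 2. Neither benchmark increases when rounds are deleted. By Lemma 1 and (P3), every prefix of a run with $q\ge b$ satisfies (12) after scaling. Its tracked regret is then at most $71\rho+2\le73\rho$, so the run is never restarted. Hence the final value of $q$ is at most $\max\{1,2b\}$.

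Before the last round of any run, its scaled linearized regret is at most $73\rho+2$. The last round adds at most 1. So each run contributes at most $76\rho q$, and

$$R(T)\le152\rho\max\{1,2b\}.$$

This gives both regret bounds.

For the memory, substitute $\tau\le1+n/\rho^2$ into (7). In both theorems $d^2/\rho^4=O(d)$, so the bound becomes $\widetilde O(d+nd^2/\rho^6)$. The two choices of $n$ give the stated expressions. Finally, take $\rho=d^{1/3}$ in Theorem 1 and $\rho=Cd^{3/8}$ in Theorem 2. □

### 4.3 Proof of Theorem 3

Put $\rho=\sqrt{d/\tau}$, $\mu=d/\tau^2\ge1$ and $\widetilde G_t=P_t+\Delta_tI$. Then $H_t=\rho(I+\widetilde G_t/\mu)$. By (5),

$$\mathbf g_t\mathbf g_t^\top\preceq\widetilde G_t-\widetilde G_{t-1}\preceq\mathbf g_t\mathbf g_t^\top+\sigma_tI.$$

So the matrices $H_t$ increase, and $\widetilde G_t\succeq G_t$.

We next show that $\tau\sqrt{\Delta_T}\le\operatorname{tr}(G_T^{1/2})$. Assume $\Delta_T>0$, and let $k$ be the number of eigenvalues $\lambda_i$ of $G_T$ that are at least $\Delta_T$. The claim is immediate if $k\ge\tau$. Otherwise, (6) gives

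$$\sum_{i>k}\sqrt{\lambda_i}\ge\operatorname{tail}_k(G_T)/\sqrt{\Delta_T}\ge(\tau-k)\sqrt{\Delta_T},$$

and the first $k$ eigenvalues contribute at least $k\sqrt{\Delta_T}$. When $Q_T\le1$, Lemma 1 now gives $\Delta_T\le\mu$ and $L_T\le1$.

The domain has Euclidean diameter at most one. The standard mirror descent bound [1], with $H_0=0$, and (9) give

$$\begin{aligned}\sum_t\langle\mathbf g_t,\boldsymbol\beta_t-\mathbf u\rangle&\le\tfrac12\sum_t\|\boldsymbol\beta_t-\mathbf u\|_{H_t-H_{t-1}}^2+\tfrac12\sum_t\|\mathbf g_t\|_{H_t^{-1}}^2\\&\le\frac\rho2\Big(1+\frac{L_T^2+\Delta_T}\mu\Big)+\frac{\sqrt{\mu d}}{2\rho}\le2\rho.\end{aligned}$$

It remains to bound the description length. In the original coordinates,

$$H_t/\operatorname{tr}(H_t)=a\Lambda/\operatorname{tr}(\Lambda)+VV^\top,$$

where $a\in[0,1]$, $V\in\mathbb R^{d\times(\tau-1)}$ and $\|V\|_F\le1$. Round $a$ up to a multiple of $1/4$. Replace $V$ by a nearest point of a $1/(8d)$-net of the unit Frobenius ball, and add $I/(4d)$. The resulting matrix dominates $H_t/\operatorname{tr}(H_t)$ and has trace at most 2. There are at most $5(1+16d)^{(\tau-1)d}$ such matrices. □

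### 4.4 Proof of Theorem 4

We choose a few directions that no matrix in $\mathcal F$ can cover. While the preconditioner is small, the learner loses on oscillations along these directions. Once it is large, the learner cannot follow a slow drift.

**The directions.** For $F\in\mathcal F$, let $\Pi_F$ project onto the eigenvectors of $F$ with eigenvalue at most $4/d$. Its rank is at least $d/2$. For a uniform $\mathbf a\in\{\pm1\}^d$, the Hanson–Wright inequality [23] gives

$$\Pr\big(\|\Pi_F\mathbf a\|_2^2<d/4\big)\le2e^{-cd}.$$

Draw $r=\lceil CS/d\rceil$ independent sign vectors $\mathbf a_1,\dots,\mathbf a_r$. For large $C$ and $d$, we have $2^S2^r(2e^{-cd})^{r/2}<1$. So we can fix these vectors such that, for every $F\in\mathcal F$, at least $r/2$ of them satisfy $\|\Pi_F\mathbf a_i\|_2^2\ge d/4$. The assumption $S\le cd^2$ allows $r\le d$.

Suppose $H/\operatorname{tr}(H)\preceq F$. For each such index $i$, the vector $\mathbf v=\Pi_F\mathbf a_i/\|\Pi_F\mathbf a_i\|_2^2$ satisfies

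$$\langle\mathbf a_i,\mathbf v\rangle=1,\qquad\|\mathbf v\|_1\le2,\qquad\|\mathbf v\|_H^2\le16\operatorname{tr}(H)/d^2.\tag{20}$$

**The first stage.** Set

$$\kappa=\sqrt{d/r},\qquad N=rd^2,\qquad\alpha^2=\frac1{32rN},\qquad\epsilon=\frac1{64d^3}.$$

Let $H_0=0$, and define

$$\kappa_t=\max_i(H_t)_{ii},\qquad b_t=\|\boldsymbol\beta_t\|_{H_{t-1}}^2,\qquad c_t=\|\boldsymbol\beta_t\|_{H_t-H_{t-1}}^2.$$

Since $\|\boldsymbol\beta_t\|_2\le1$ and the matrices increase, $\sum_{s\le t}c_s\le\operatorname{tr}(H_t)\le d\kappa_t$.

The adversary repeats the following move, where $t$ is the next round.

- If $b_t>\kappa/d$, it plays one *steering round* $\mathbf g_t=\epsilon H_{t-1}\boldsymbol\beta_t$.
- Otherwise, it plays a *pair* $\mathbf g_t=\alpha\mathbf a$ and $\mathbf g_{t+1}=-\alpha\mathbf a$. Here $\mathbf a=\pm\mathbf a_i$, the index $i$ advances cyclically from pair to pair, and the sign makes $\langle\mathbf a,\boldsymbol\beta_t\rangle\ge0$.

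The stage ends after the first move that makes $\kappa_t\ge\kappa$ or completes the $N$th pair. Under (1), the iterate returns to $\mathbf 0$ after every pair. So steering never occurs, and the first update of each pair agrees with (2).

The learner's loss in a steering round is $\epsilon b_t\ge0$. By (2), its loss over a pair satisfies

$$\langle\mathbf g_t,\boldsymbol\beta_t-\boldsymbol\beta_{t+1}\rangle\ge\max_{\boldsymbol\beta\in\mathcal K}\Big\{\langle\mathbf g_t,\boldsymbol\beta_t-\boldsymbol\beta\rangle-\tfrac12\|\boldsymbol\beta-\boldsymbol\beta_t\|_{H_t}^2\Big\}\ge0.\tag{21}$$

We now bound the amount of steering under (2). Projection onto $\mathcal K$ does not increase the $H_t$-norm, and $\|H_{t-1}\boldsymbol\beta_t\|_{H_t^{-1}}^2\le b_t$. So a steering round gives

$$b_{t+1}\le\|\boldsymbol\beta_t-H_t^{-1}\mathbf g_t\|_{H_t}^2\le(1-\epsilon)b_t+c_t.$$

In either round of a pair, the optimality condition of (2), tested at $\mathbf 0$, gives

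$$b_{t+1}\le b_t+c_t-2\langle\mathbf g_t,\boldsymbol\beta_{t+1}\rangle\le b_t+c_t+2\alpha.$$

Sum these inequalities over all rounds before any given steering round $t$. Since $b_1=0$ and $\kappa_{t-1}<\kappa$, we get

$$\sum_{\text{steering }s\le t}\epsilon b_s\le d\kappa+4\alpha N\le2d^{3/2}.$$

Each term is at least $\epsilon/d$, so there are at most $128d^{11/2}$ steering rounds. In each of them $\|\mathbf g_s\|_2^2\le\epsilon^2d\kappa b_s$. Therefore

$$\sum_{\text{steering }s}\|\mathbf g_s\|_2^2\le2\epsilon d^3=1/32.\tag{22}$$

**Case 1: the stage ends with $\kappa_t<\kappa$.** Then all $N$ pairs were played. Apply (20) to the last matrix, which dominates all earlier ones. For at least $N/2$ pairs, we obtain a vector $\mathbf v$ with

$$\langle\mathbf a,\mathbf v\rangle=1,\qquad\|\mathbf v\|_1\le2,\qquad\|\mathbf v\|_{H_t}^2\le16\kappa/d,$$

where $t$ now denotes the first round of the pair.

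Let $s=\alpha d/(40\kappa)\le1/2$. The point $\boldsymbol\beta=(1-2s)\boldsymbol\beta_t-s\mathbf v$ lies in $\mathcal K$. Since $b_t\le\kappa/d$, inequality (21) shows that the loss of this pair is at least

$$\alpha s-s^2\big(4\|\boldsymbol\beta_t\|_{H_t}^2+\|\mathbf v\|_{H_t}^2\big)\ge\alpha s-s^2\Big(\frac{20\kappa}d+4c_t\Big)=\frac{\alpha^2d}{80\kappa}-4s^2c_t.$$

All other moves have nonnegative loss. So the regret against $\mathbf 0$ is at least

$$\frac{N\alpha^2d}{160\kappa}-4s^2d\kappa=\frac\kappa{5120}-\frac\kappa{12800\,r}\ge10^{-4}\kappa.$$

**Case 2: the stage ends in round $t$ with $\kappa_t\ge\kappa$.** Put $\bar H=(\kappa/\kappa_t)H_t$. Its entries are at most $\kappa$ in absolute value, and $\bar H_{ii}=\kappa$ for some $i$.

Choose the sign of the $i$th coordinate vector so that its cumulative loss so far is nonpositive. This vector and $\mathbf 0$ are at $\bar H$-distance $\sqrt\kappa$ from each other. So one of them, denoted $\mathbf u$, satisfies

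$$\xi:=\|\boldsymbol\beta_{t+1}-\mathbf u\|_{\bar H}\ge\sqrt\kappa/2.$$

The regret of the first stage against $\mathbf u$ is nonnegative.

The adversary now plays $k=128d^2$ *drift rounds*, each with the gradient $\mathbf g=\bar H(\boldsymbol\beta_{t+1}-\mathbf u)/k$. Every later matrix $H$ dominates $\bar H$, so $\|\mathbf g\|_{H^{-1}}\le\xi/k$. Under either update rule, the iterate after $j$ drift rounds is therefore within $\bar H$-distance $j\xi/k$ of $\boldsymbol\beta_{t+1}$. For (1), this uses that the gradient sum was zero when the drift began. The additional regret against $\mathbf u$ is at least

$$\sum_{j=0}^{k-1}\frac{\xi^2}k\Big(1-\frac jk\Big)\ge\frac{\xi^2}2\ge\frac\kappa8.$$

The squared Euclidean norms of the drift gradients sum to at most $4d\kappa^2/k\le1/32$.

**The benchmark.** In both cases $R(T)\ge10^{-4}\kappa\ge cd/\sqrt S$. For large $d$, fewer than $d^6$ rounds were used, and we pad the sequence with zero gradients.

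The benchmark (3) is subadditive over a partition of the rounds. This follows by adding the matrices chosen for the parts. For the pairs, take $H=\frac1r\sum_i\mathbf a_i\mathbf a_i^\top+\eta I$ and let $\eta\to0$. Then $D_H\to2$ and $\|\mathbf a_i\|_{H^{-1}}^2\le r$. So the pairs contribute at most $2\sqrt{2N\alpha^2r}=1/2$.

For the steering and drift rounds, take $H=I$. By (22) and the bound on the drift gradients, they contribute at most $2\sqrt{1/16}=1/2$. Hence $Q_T\le1$, and Lemma 1 gives $\ell(\mathbf g_t)\le1$ for every $t$. □

## 5 Conclusion

In this paper, we studied how much memory is needed to compete with the best full-matrix proximal function. For deterministic methods with increasing $S$-bit preconditioners, where $d\le S\le d^{3/2}$, the worst-case factor is $d/\sqrt S$ up to a logarithm, and frequent directions attains it. Outside this class, a deterministic learner with $\widetilde O(d)$ bits achieves the factor $O(d^{1/3})$ on every convex body, given the horizon and a bound on the gradients. With the same memory, it can achieve $O(d^{3/8})$ against all strongly convex proximal functions. It remains open whether these two exponents can be lowered, and whether they can be attained with nearly linear memory in polynomial time.
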